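# The Dispersion Parameter in High-dimensional Negative Binomial Regression: Minimax Rates and Overdispersion Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the dispersion parameter $\theta$ of a negative binomial regression (NBR) can be estimated from $n$ counts, with $p$ covariates and $s$ nonzero coefficients. The means lie in a fixed interval, and nothing else is assumed about the design. For $p\ge s^{2+\gamma}$, the minimax error over designs is, up to constant factors,
$$n^{-1/2}M^{1-\omega}(\log M)^{\theta+\omega(1-\theta)/2},\qquad M=e+\min(s\log p,n)/\sqrt n .$$
Here $\omega\in(0,1)$ is an explicit harmonic measure. The rate improves by a power of $M$ on the rate $n^{-1/2}+s\log p/n$ for the noise variance of a linear model. In particular, $\theta$ can be estimated at a polynomial rate without sparsity or replicates, and our rate is then exact for every design of rank $n$. If the means are only known to be at least $\mu_-$ and to have a bounded average, the optimal exponent is $\frac2\pi\arctan\sqrt{\mu_-/(\theta+\mu_-)}$. We also obtain confidence intervals of optimal order and the detection boundary for overdispersion.

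## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent counts with means $\mu_i=\exp(X_i^T\beta^*)$, where $X_i\in\mathbb R^p$. A Poisson regression gives $Y_i$ the variance $\mu_i$, which is often too small for real data. The NBR gives it the variance $\mu_i+\mu_i^2/\theta$. Standard errors and prediction intervals depend on $\theta$, and in gene expression studies $1/\theta$ measures biological variability.

For fixed $p$, one can estimate $\theta$ by maximum likelihood, with a bias adjustment if needed (Kenne Pagui, Salvan and Sartori, 2020). For $p\gg n$, Zhang and Jia (2022) studied the elastic-net estimator of $\beta^*$ with $\theta$ known. They found that a two-step estimate of $\theta$ performs poorly, and they left the construction of a better one as an open problem. Li, Wei and Lei (2021) penalized the mean and dispersion coefficients together and bounded their joint error under a restricted eigenvalue condition. To our knowledge, the optimal rate for $\theta$ has not been determined.

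The linear model suggests a pessimistic answer, because errors in the fitted means look like additional noise. With a Gaussian design and $p\ge s^{2+\gamma}$, the minimax rate for the noise level is $n^{-1/2}+\min(s\log p/n,1)$ (Verzelen and Gassiat, 2018). With arbitrary bounded normal means it is $\log\log n/\log n$ (Kotekal, 2024). For negative binomial (NB) mixtures, Ishwaran (1999) showed that the parametric rate is unattainable. Higher-order orthogonal scores (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024) reduce the bias to a higher moment of the errors in the fitted means. On a general design, however, the higher moments need not be smaller than the second.

We show that the NBR behaves differently from the linear model.

**Contributions:**

- We construct an estimator of $\theta$ that attains the rate in the abstract for every fixed design and every sparsity (Theorem 1). It needs no eigenvalue or compatibility condition. It converges polynomially fast even when the means cannot be estimated consistently.
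- We prove a matching lower bound, including the power of the logarithm (Theorem 2). We also find the exact exponent when the means have no upper bound (Theorem 3).
- We show that the gain disappears at the Poisson limit. The smallest detectable value of $1/\theta$ is of order $n^{-1/2}+\min(s\log p/n,\ \log\log n/\log n)$ (Theorem 4).

Several of our tools come from elsewhere. Estimation by inverting composite tests follows Donoho and Liu (1991). Wu and Yang (2019) used Chebyshev polynomials to extrapolate across a gap at the origin, and Polyanskiy and Wu (2019) used complex analysis to evaluate minimax risks in mixture models. Our forecasts use the mixture argument of Yang and Barron (1999). Our least favorable design is a random codebook, as in the soft covering argument of Wyner (1975).

Section 2 presents the model, the estimator and the two bounds. Section 3 gives the applications, and Section 4 concludes. The main results are proved in Appendix S1 and the auxiliary lemmas in Appendix S2.

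## 2. High-dimensional NBR with unknown dispersion

### 2.1 NBR

The law $\mathrm{NB}(\mu,\theta)$ has mass function
$$f_{\theta,z}(y)=(1-z)^\theta w_y(\theta)z^y,\qquad z=\frac{\mu}{\theta+\mu},\qquad w_y(\theta)=\frac{\Gamma(\theta+y)}{\Gamma(\theta)\,y!}.$$
We observe independent $Y_i\sim\mathrm{NB}(\mu_i,\theta)$ with $\log\mu_i=X_i^T\beta^*$. The design $\mathbf X=(X_1,\dots,X_n)^T$ is fixed, and $p\ge2$. Random designs are covered by conditioning. We use three conditions, with known constants.

- (C.1): $\theta\in\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+<\infty$.
- (C.2): $\mu_-\le\mu_i\le\mu_+$ for all $i$, where $0<\mu_-<\mu_+<\infty$.
- (C.3): $\beta^*$ has at most $s$ nonzero entries, where $1\le s\le p$.

The assumptions $|x_{ij}|\le L$ and $\|\beta^*\|_1\le B$ of Zhang and Jia (2022) imply (C.2) with $\mu_\pm=e^{\pm LB}$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\theta_\pm$ and $\mu_\pm$. Statements for large $n$ are uniform in $p$, $s$ and $\mathbf X$. Note that $w_y(\theta)$ is nondecreasing in $\theta$ and that $w_y(\theta)\asymp(1+y)^{\theta-1}$.

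Both bounds start from the elementary identity
$$\frac{w_y(\theta)}{w_y(\theta+\varepsilon)}=\mathrm E\,T^y,\qquad T\sim\mathrm{Beta}(\theta,\varepsilon).\tag{2.1}$$
Thus, up to normalization, lowering the dispersion parameter by $\varepsilon$ replaces $z$ by $zT$. This moves mass of order $\varepsilon$ close to the origin, whereas (C.2) confines $z$ to an interval $[a,b]$ with $a>0$. We detect that mass with an analytic function that is bounded on $[a,b]$ and large near $0$. The variance of the resulting statistic is governed by the size of the function on the circle $|z|=\sqrt b$.

### 2.2 The exponent

For $0<a<b\le1$, put $Q(u)=(a-u)(b-u)(1-u)(b-au)$ and
$$\omega(a,b)=\int_0^a\frac{du}{\sqrt{Q(u)}}\Bigg/\int_{-\sqrt b}^a\frac{du}{\sqrt{Q(u)}}\in(0,1).$$
This is a smooth function of $(a,b)$. Define
$$\omega_\theta=\omega\Big(\frac{\mu_-}{\theta+\mu_-},\frac{\mu_+}{\theta+\mu_+}\Big),\qquad \kappa_\theta=\theta+\frac{\omega_\theta(1-\theta)}2,$$
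and
$$r_n(\theta)=\frac{M^{1-\omega_\theta}(\log M)^{\kappa_\theta}}{\sqrt n},\qquad M=e+\frac{\min(s\log p,n)}{\sqrt n}.\tag{2.2}$$

The next lemma collects the properties we need of the classical map from a slit disc to an annulus.

**Lemma 1.** *Let $(a,b)$ range over a compact subset of $\{0<a<b<1\}$, and put $\rho=\sqrt b$ and $\omega=\omega(a,b)$. There are $R\in[1+c,C]$, a constant $\eta>0$, and a zero-free analytic function $\Phi$ on $\{|z|<1\}\setminus[a,b]$ with the following properties.*

*(a) $\Phi$ extends continuously to the upper and lower sides of $[a,b]$, with values $e^{-i\varphi(u)}$ and $e^{i\varphi(u)}$, where $0\le\varphi(u)\le C\sqrt{u-a}$.*

*(b) On $[0,a]$ we have $\Phi=e^g$, where $g$ is decreasing, $g(0)=\omega\log R$, $g(0)-g(t)\asymp t$ and $g(t)\asymp\sqrt{a-t}$.*

*(c) If $0\le\tau\le\eta$ and $|z|=\rho e^{\pm\tau}$, then $b<|z|<1$, $|\Phi(z)|\ge1$ and $c\tau\le\pm\log(|\Phi(z)|/R)\le C\tau$.*

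The function $\log|\Phi|/\log R$ is harmonic, and it equals $0$ on the slit and $1$ on $|z|=\rho$. Hence $\omega$ is the probability that planar Brownian motion started at $0$ reaches this circle before the slit.

For an integer $k\ge1$, put
$$\Psi_k=\tfrac12(\Phi^k+\Phi^{-k}),\qquad \Omega_k(\theta)=R^{k\omega}k^{-\theta}.$$
By (a), $\Psi_k$ is continuous across the slit, so it is analytic in the unit disc. It equals $\cos k\varphi$ on $[a,b]$ and $\cosh kg$ on $[0,a]$. By (b),
$$\int_0^{a/2}e^{kg(t)}t^{\theta-1}dt\asymp\Omega_k(\theta),\qquad k^2e^{kg(a/2)}\le C\,\Omega_k(\theta).\tag{2.3}$$

Let $k_0$ be a large constant, fixed in the proof of Proposition 2. For any $M\ge e$, let $k(M,\theta)$ be the least integer $k\ge k_0$ with $R^kk^{(1-\theta)/2}\ge M$. For this $k$,
$$k\asymp\log M,\qquad R^kk^{(1-\theta)/2}\asymp M,\qquad \Omega_k(\theta)\asymp M^\omega(\log M)^{-\theta-\omega(1-\theta)/2}.\tag{2.4}$$

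### 2.3 The estimator and its error under an arbitrary design

A *forecast* of $\mu_i$ is a number $\hat\mu_i\in[\mu_-,\mu_+]$ computed from $\mathbf X$ and $Y_1,\dots,Y_{i-1}$. The covariates enter our estimator only through forecasts.

**Proposition 1.** *For every design there are forecasts such that, under (C.1)–(C.3),*
$$\mathrm E\sum_{i=1}^n(\hat\mu_i-\mu_i)^2\le CM\sqrt n .$$
*The same holds for a Poisson regression under (C.2) and (C.3).*

**Definition 1.** Given an interval $J=[\theta_1,\theta_2]\subset\Theta$, put
$$a=\frac{\mu_-}{\theta_2+\mu_-},\qquad b=\frac{\mu_+}{\theta_1+\mu_+},\qquad k=k(M,\theta_1),\qquad d=\frac{M}{\sqrt n\,\Omega_k(\theta_1)}.$$
For $\vartheta\in J$, let $\hat z_i=\hat\mu_i/(\vartheta+\hat\mu_i)$ and define
$$h_i(z)=(z-\hat z_i)^2\Psi_k(z)=\sum_{y\ge0}c_{iy}z^y,\qquad S(\vartheta)=\sum_{i=1}^n\frac{c_{iY_i}}{w_{Y_i}(\vartheta)}.$$
For a threshold $A$, let $\hat\theta_J$ be the largest $\vartheta\in\{\theta_2,\theta_2-d,\theta_2-2d,\dots\}\cap J$ with $S(\vartheta)\le AM\sqrt n$. If there is none, put $\hat\theta_J=\theta_1$.

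**Proposition 2.** *For $\alpha\in(0,1)$ and $K\ge1$ there are constants $A$ and $C'$ such that, for any forecasts, under (C.2) and $\theta\in J$,*
$$P\Big(\hat\theta_J\notin[\theta,\ \theta+C'k^{2|J|}d]\ \text{ and }\ \sum_{i}(\hat\mu_i-\mu_i)^2\le KM\sqrt n\Big)\le\alpha .$$

The final estimator uses Definition 1 twice, with $n$ replaced by the size of the subsample and $M$ unchanged. The first $\lfloor n/2\rfloor$ observations and $J=\Theta$ give a pilot $\tilde\theta$. The remaining observations and $J=[\tilde\theta-1/\log n,\ \tilde\theta]\cap\Theta$ give $\hat\theta$. Both stages use the forecasts of Proposition 1.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are constants $A$ and $C_\alpha$ such that, for large $n$, every design and all parameters satisfying (C.1)–(C.3),*
$$P\big(0\le\hat\theta-\theta\le C_\alpha r_n(\theta)\big)\ge1-\alpha .$$

The rate has three regimes.

| Sparsity | Order of $r_n(\theta)$ |
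|---|---|
| $s\log p\le\sqrt n$ | $n^{-1/2}$ |
| $\sqrt n<s\log p<n$ | $n^{-\omega_\theta/2}(s\log p/n)^{1-\omega_\theta}(\log M)^{\kappa_\theta}$ |
| $s\log p\ge n$ | $n^{-\omega_\theta/2}(\log n)^{\kappa_\theta}$ |

**Remark 1.** The forecasts of Proposition 1 average over exponentially many models, but Proposition 2 accepts any forecasts. For example, one can fit the elastic net on a separate third of the sample and clip its predicted means to $[\mu_-,\mu_+]$. This gives the same rate whenever its out-of-sample mean squared error is $O_P(s\log p/n)$. In the last regime, constant forecasts suffice.

### 2.4 The minimax lower bound

For a law $G$ of $z$, write $P_{\theta,G}=\int f_{\theta,z}\,G(dz)$. Let $d_H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. The next result shows that a change of $\theta$ can be concealed by changing the means within their allowed range.

**Proposition 3.** *Fix $\pi_0\in(0,1/2]$. There are constants $\varepsilon_0,c_1,C$, depending also on $\pi_0$, with the following property. Let $M\ge e$ be arbitrary, let $0<\varepsilon\le\min(\varepsilon_0,1/\log M)$, and suppose that $\theta$ and $\theta'=\theta-\varepsilon$ lie in $\Theta$. Put*
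$$a=\frac{\mu_-}{\theta'+\mu_-},\qquad\bar b=\frac{\mu_+}{\theta+\mu_+},\qquad\Delta=\varepsilon M^{\omega_\theta}(\log M)^{-\kappa_\theta}.$$
*Let $G_1$ be a law on $[a,\bar b]$ that consists of an atom of mass at least $\pi_0$ at $\bar b$ and a density with values in $[\delta,1/\pi_0]$. If $\Delta\le c_1\delta$, then there is a law $G_0$ on $[a,\bar b]$ such that*
$$d_H(P_{\theta,G_0},P_{\theta',G_1})\le C\Delta/M,\qquad\Big|\int\psi\,d(G_0-G_1)\Big|\le C\Delta$$
*for every $1$-Lipschitz $\psi$ with $|\psi|\le1$.*

Every $z\in[a,\bar b]$ corresponds to a mean in $[\mu_-,\mu_+]$ under both $\theta$ and $\theta'$. We transfer Proposition 3 to the regression model in two cases.

- (D.1): $s\ge n$, and $\mathbf X$ is **any** design of rank $n$.
- (D.2): $p\ge s^{2+\gamma}$ for a fixed $\gamma>0$, and $\mathbf X$ is a suitably chosen design with entries bounded by $\max(|\log\mu_-|,|\log\mu_+|)$.

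**Theorem 2.** *Fix $\theta\in(\theta_-,\theta_+]$ and $\alpha\in(0,1/2)$. There is $c>0$, depending also on $\alpha$ and $\gamma$, such that for large $n$, in both cases (D.1) and (D.2),*
$$\inf_{\check\theta}\ \max_{\vartheta\in\{\theta,\ \theta-2cr_n(\theta)\}}\ \sup_{\beta^*}\ P_{\vartheta,\beta^*}\big(|\check\theta-\vartheta|\ge c\,r_n(\theta)\big)\ge\alpha .$$
*The infimum is over all estimators, and the supremum is over all $\beta^*$ satisfying (C.2) and (C.3).*

Since $M\le e+\sqrt n$, we have $r_n(\theta)\le Cn^{-c}$ and
$$r_n(\vartheta)\asymp r_n(\theta)\quad\text{whenever }|\vartheta-\theta|\le1/\log n.\tag{2.5}$$
Theorems 1 and 2 therefore match up to constants, locally at each $\theta$.

**Remark 2.** Suppose that the means are drawn independently from an unknown law on $[\mu_-,\mu_+]$. Theorem 1 with $\mathbf X=I_n$ and the proof of Theorem 2 show that the minimax rate in this semiparametric mixture model is $n^{-\omega_\theta/2}(\log n)^{\kappa_\theta}$.

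## 3. Applications of the minimax results

### 3.1 Confidence intervals

By Theorem 1 and (2.5), the interval $[\hat\theta-C'_\alpha r_n(\hat\theta),\ \hat\theta]$ covers $\theta$ with probability at least $1-\alpha$, for a suitable $C'_\alpha$ and large $n$. This holds uniformly over designs and parameters. For $\alpha<1/2$, the indistinguishable pair in the proof of Theorem 2 shows that the order of its length is optimal in cases (D.1) and (D.2).

The intervals for $\beta_j^*$ in Zhang and Jia (2022) use the matrix $n^{-1}\sum_i\frac{\theta\mu_i}{\theta+\mu_i}X_iX_i^T$. Replacing $\theta$ by $\hat\theta$ changes every quadratic form in this matrix by a factor $1+O_P(r_n(\theta))$, whatever the dimension.

### 3.2 Unbounded means without replicates

We now drop (C.3) and replace (C.2) by a weaker condition.

- (C.2′): $\mu_i\ge\mu_-$ for all $i$, and $n^{-1}\sum_i\mu_i\le\bar\mu$, where $\bar\mu>\mu_->0$.

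The means are otherwise arbitrary, and constants may depend on $\bar\mu$. Put
$$\nu_\theta=\frac2\pi\arctan\sqrt{\frac{\mu_-}{\theta+\mu_-}}.$$

**Theorem 3.** *Assume (C.1) and (C.2′).*

*(i) For each $\alpha\in(0,1)$ there is an estimator, based on the counts alone, such that $0\le\hat\theta-\theta\le n^{-\nu_\theta}(\log n)^C$ with probability at least $1-\alpha$, for large $n$.*

*(ii) Fix $\theta\in(\theta_-,\theta_+]$ and $\nu>\nu_\theta$. For any sequence of tests of $\theta$ against $\theta-n^{-\nu}$, the sum of the two maximal error probabilities is at least $1-o(1)$.*

For example, the exponent is $1/3$ when $\mu_-=\theta/2$. It is about $0.39$ when $\mu_-=\theta$ and about $0.47$ when $\mu_-=5\theta$.

The lower bound on the means cannot be removed. For $\theta'<\theta$, a $\mathrm{Gamma}(\theta')$ variable is the product of a $\mathrm{Gamma}(\theta)$ variable and an independent $T\sim\mathrm{Beta}(\theta',\theta-\theta')$. Hence $\mathrm{NB}(\mu,\theta')$ is exactly a mixture of the laws $\mathrm{NB}(\mu\theta T/\theta',\theta)$, and without $\mu_-$ no uniformly consistent estimator exists.

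### 3.3 Detection of weak overdispersion

Consider the testing problem of Cameron and Trivedi (1990),
$$\mathrm H_0:\ Y_i\sim\mathrm{Poisson}(\mu_i)\qquad\text{vs.}\qquad\mathrm H_1(\zeta):\ Y_i\sim\mathrm{NB}(\mu_i,\theta),\quad\theta_-\le\theta\le1/\zeta,$$
with (C.2) and (C.3) under both hypotheses. The *risk* of a test is the sum of its two maximal error probabilities. Put
$$\zeta_n=\frac1{\sqrt n}+\min\Big(\frac{s\log p}n,\ \frac{\log\log n}{\log n}\Big).$$

**Theorem 4.** *For $\alpha\in(0,1)$ there are $C_\alpha,c_\alpha>0$, the latter depending also on $\gamma$, such that the following hold for large $n$.*

*(i) For every design, some test of $\mathrm H_0$ against $\mathrm H_1(C_\alpha\zeta_n)$ has risk at most $\alpha$.*

*(ii) In cases (D.1) and (D.2), every test of $\mathrm H_0$ against $\mathrm H_1(c_\alpha\zeta_n)$ has risk at least $1-\alpha$.*

Thus, without sparsity, a fixed amount of overdispersion can be measured to polynomial accuracy, while an amount $o(\log\log n/\log n)$ cannot be detected.

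## 4. Conclusions

The dispersion parameter of an NBR can be learned much more accurately than the error in the fitted means suggests. A change of $\theta$ acts like a small proportion of very small means, and a lower bound on the means makes this visible. The resulting rate is determined by a harmonic measure.

Some questions remain open. For $s<n$, our lower bound assumes $p\ge s^{2+\gamma}$ and concerns a least favorable design, so particular designs may allow faster rates. The estimator uses $s$ and the range of the means, and we have not determined the cost of adapting to them. We have also not optimized the constants or studied the finite-sample performance.

## Appendix S1. Proofs of the main results

### Proof of Proposition 1

The admissible vectors $(\log\mu_i)_{i\le n}$ lie in a ball of radius $C\sqrt n$, and in a union of at most $p^s$ subspaces of dimension at most $s$. Take a Euclidean $1$-net of admissible vectors and an $n^{-1/2}$-net of $\Theta$. Their product has $N$ elements, with $\log N\le Cs\log(np)$.

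On our compact parameter set, the Kullback–Leibler divergence between two NB laws is smooth and vanishes to second order on the diagonal. It is therefore at most $C(|\log\mu-\log\mu'|^2+|\theta-\theta'|^2)$. Let $P$ be the true law of the sample and $\bar P$ the uniform mixture over the net. Keeping only the nearest element of the net gives $\mathrm{KL}(P\|\bar P)\le\log N+C$.

Let $P_i$ be the law of $Y_i$, and let $\bar P_i$ be its conditional law under $\bar P$ given $Y_1,\dots,Y_{i-1}$. Define $\hat\mu_i\in[\mu_-,\mu_+]$ as the mean of $\bar P_i$. Both laws have bounded second moments, so the Cauchy–Schwarz inequality gives
$$(\hat\mu_i-\mu_i)^2\le Cd_H^2(P_i,\bar P_i)\le C\,\mathrm{KL}(P_i\|\bar P_i).$$
By the chain rule, $\mathrm E\sum_i(\hat\mu_i-\mu_i)^2\le Cs\log(np)$. The sum is also at most $Cn$.

Finally, $s\log n\le C\sqrt n$ if $s\le n^{1/4}$, and $\log n\le4\log p$ otherwise. This proves the bound. The Poisson case is identical, without the net of $\Theta$. ∎

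### Proof of Proposition 2

Fix $\vartheta\in J$ with $\varepsilon=\vartheta-\theta\ge0$. Let $U_i$ be the $i$th term of $S(\vartheta)$, and let $\mathrm E_i$ denote expectation given $Y_1,\dots,Y_{i-1}$. Both $z_i=\mu_i/(\theta+\mu_i)$ and $\hat z_i$ lie in $[a,b]$.

*Step 1: the mean.* Let $T\sim\mathrm{Beta}(\theta,\varepsilon)$, with $T=1$ if $\varepsilon=0$. By (2.1),
$$\mathrm E_iU_i=(1-z_i)^\theta\,\mathrm E_T\,h_i(z_iT).\tag{S1.1}$$
On $[0,b]$ write $\Psi_k=\Psi^0+\Psi^1$, where $\Psi^1=(\cosh kg-1)\mathbf 1_{[0,a)}\ge0$ and $|\Psi^0|\le1$. Since $\mathrm E(1-T)=\varepsilon/\vartheta$, the contribution of $\Psi^0$ to $\mathrm E_Th_i(z_iT)$ is at most
$$\mathrm E_T(z_iT-\hat z_i)^2\le C(\hat\mu_i-\mu_i)^2+C\varepsilon$$
in absolute value.

For $0<u\le a/2$, the density of $z_iT$ at $u$ is $\asymp\varepsilon u^{\theta-1}$. There we also have $(u-\hat z_i)^2\asymp1$ and $\Psi^1(u)\asymp e^{kg(u)}$. By (2.3), the contribution of $\Psi^1$ on this range is $\asymp\varepsilon\Omega_k(\theta)$.

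For $a/2<u<a$, Lemma 1(b) and (2.3) give
$$\Psi^1(u)\le k^2g(u)^2e^{kg(a/2)}\le C\Omega_k(\theta)(a-u).$$
Since $a-z_iT\le1-T$, this range contributes between $0$ and $C\varepsilon\Omega_k(\theta)$.

None of these constants depends on $k_0$. Choose $k_0$ so large that the term $\varepsilon\Omega_k(\theta)$ absorbs $C\varepsilon$ for all $k\ge k_0$. Note that $(1-z_i)^\theta\asymp1$ and $k^{-|J|}\le\Omega_k(\theta)/\Omega_k(\theta_1)\le1$. Put $\bar S(\vartheta)=\sum_i\mathrm E_iU_i$. On the event $\mathcal E=\{\sum_i(\hat\mu_i-\mu_i)^2\le KM\sqrt n\}$ we obtain
$$c\,k^{-|J|}\frac\varepsilon d-CK\le\frac{\bar S(\vartheta)}{M\sqrt n}\le C\frac\varepsilon d+CK.\tag{S1.2}$$

*Step 2: the variance.* On the annulus of Lemma 1(c), $|h_i|\le4|\Phi|^k$. Since $w_y(\theta_1)\le w_y(\theta)\le w_y(\vartheta)$, Lemma 2 and (2.4) give
$$\mathrm E_iU_i^2\le\sum_y\frac{c_{iy}^2b^y}{w_y(\theta_1)}\le CR^{2k}k^{1-\theta_1}\le CM^2.\tag{S1.3}$$
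The difference $S-\bar S$ is a sum of martingale differences. Hence, for $x>0$,
$$P\big(|S(\vartheta)-\bar S(\vartheta)|\ge xM\sqrt n\big)\le C/x^2.\tag{S1.4}$$

*Step 3: inversion.* Let $\vartheta_0<\vartheta_1<\cdots$ be the grid points that are at least $\theta$, so that $jd\le\vartheta_j-\theta<(j+1)d$. Call $\vartheta$ accepted if $S(\vartheta)\le AM\sqrt n$. By (S1.2) and (S1.4), we can choose $A$ so that the probability that $\mathcal E$ holds and $\vartheta_0$ is not accepted is at most $\alpha/2$.

Put $j_0=\lceil C''k^{2|J|}\rceil$. If $C''$ is large, then for $j\ge j_0$ the lower bound in (S1.2) exceeds $A$ by at least $ck^{-|J|}j/2$. The probability that $\mathcal E$ holds and some $\vartheta_j$ with $j\ge j_0$ is accepted is then at most
$$Ck^{2|J|}\sum_{j\ge j_0}j^{-2}\le C/C''\le\alpha/2.$$
On the rest of $\mathcal E$, we have $\theta\le\hat\theta_J\le\theta+j_0d$. ∎

### Proof of Theorem 1

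By Proposition 1 and Markov's inequality, for $K=C/\alpha$ the event $\mathcal E$ holds for both halves of the sample with probability at least $1-\alpha/3$. Apply Proposition 2 at level $\alpha/3$ to each stage, conditionally on the first half in the second stage.

In the first stage, (2.4) and $M\le e+\sqrt n$ give $k^{2|\Theta|}d\le Cn^{-c}$. So for large $n$, success of the first stage implies that the second interval $J$ contains $\theta$.

For this interval, $|J|\le1/\log n$. Therefore $k^{2|J|}\le C$, $\theta_1=\theta+O(1/\log n)$ and $\omega(a,b)=\omega_\theta+O(1/\log n)$. Now (2.4) gives $d\asymp r_n(\theta)$. ∎

### Proof of Proposition 3

Put $b=\bar b-\varepsilon$, apply Lemma 1 to $[a,b]$, and let $k=k(M,\theta')$. Since $\varepsilon\log M\le1$, (2.4) gives $\varepsilon\Omega_k(\theta')\asymp\Delta$ and $k^\varepsilon\le C$. Also $\varepsilon\le C\Delta$.

*Step 1: changing the dispersion.* Let $Z\sim G_1$ and $T\sim\mathrm{Beta}(\theta',\varepsilon)$ be independent. Let $\ell$ be the density of the measure $B\mapsto\mathrm E[(1-Z)^{\theta'}\mathbf 1\{ZT\in B\}]$. Write $P_1=P_{\theta',G_1}$. By (2.1) and the form of the beta density,
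$$P_1(y)=w_y(\theta)\int_0^{\bar b}t^y\ell(t)\,dt,\qquad\ell(t)\asymp\varepsilon t^{\theta'-1}\int_{z>t}(z-t)^{\varepsilon-1}G_1(dz).$$
For $t<a$, the last integral is at most $C+C\log\frac1{a-t}$. For $a\le t\le b$, it is at least $\delta(\bar b-t)^\varepsilon/\varepsilon\ge\delta\varepsilon^\varepsilon/\varepsilon$. Therefore
$$\ell(t)\le C\varepsilon t^{\theta'-1}(a-t)^{-1/4}\ \text{ on }(0,a),\qquad\ell(t)\ge c\delta\ \text{ on }[a,b].\tag{S1.5}$$
It remains to move the mass on $(0,a)$ into $[a,b]$.

*Step 2: moving the mass.* For $0<t<a$, Cauchy's formula on $\{|z|<\rho\}\setminus[a,b]$ and Lemma 1(a) give
$$t^y\Phi(t)^{-k}=\frac1\pi\int_a^b\frac{u^y\sin k\varphi(u)}{u-t}\,du+\frac1{2\pi i}\oint_{|z|=\rho}\frac{z^y\Phi(z)^{-k}}{z-t}\,dz.$$
Multiply by $\Phi(t)^k\ell(t)$ and integrate over $(0,a)$. This yields
$$\int_0^at^y\ell(t)\,dt=\int_a^bu^y\sigma(u)\,du+D_y,\tag{S1.6}$$
where
$$V(z)=\int_0^a\frac{\Phi(t)^k\ell(t)}{z-t}\,dt,\qquad\sigma(u)=\frac{\sin k\varphi(u)}\pi V(u),\qquad D_y=\frac1{2\pi i}\oint_{|z|=\rho}z^y\Phi(z)^{-k}V(z)\,dz.$$

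The ratio $|\sin k\varphi(u)|/(u-t)$ is at most $C$ for $t\le a/2$. For $t>a/2$ it is at most $Ck\sqrt{u-a}/(u-t)\le Ck(a-t)^{-1/2}$. Together with (S1.5) and (2.3), these bounds justify the interchange of integrals and give
$$|\sigma(u)|\le C\varepsilon\Omega_k(\theta')+C\varepsilon ke^{kg(a/2)}\le C\Delta.\tag{S1.7}$$
In the same way, $|V|\le C\Delta$ on the annulus of Lemma 1(c), where $|z-t|\ge b-a$.

*Step 3: the remainder.* The number $D_y$ is the coefficient of $z^{-y}$ in the Laurent series of $W(z)=z\Phi(z)^{-k}V(z)$. By Lemma 1(c), the function $F(z)=W(\rho^2/z)$ satisfies the assumptions of Lemma 2 with $B=C\Delta R^{-k}$, and its coefficients are $F_y=D_y\rho^{-y}$. The atom of $G_1$ gives $P_1(y)\ge c\,w_y(\theta')b^y$. Hence
$$\begin{aligned}\chi^2:=\sum_y\frac{w_y(\theta)^2D_y^2}{P_1(y)}&\le C\sum_yD_y^2\,b^{-y}(1+y)^{\theta+\varepsilon-1}\\&\le C\Delta^2R^{-2k}k^{\theta+\varepsilon-1}\le C\Delta^2/M^2.\end{aligned}$$

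*Step 4: normalization.* On $[a,\bar b]$ define
$$\tilde G(du)=(1-u)^{-\theta}\{\ell(u)+\sigma(u)\mathbf 1_{[a,b]}(u)\}\,du.$$
If $c_1$ is small, then $\chi\le1/2$, and $\tilde G\ge0$ by (S1.5) and (S1.7). By (S1.6), the mixture $\tilde P=\int f_{\theta,u}\tilde G(du)$ satisfies $\tilde P(y)=P_1(y)-w_y(\theta)D_y$. Thus $\|\sqrt{\tilde P}-\sqrt{P_1}\|_2\le\chi$, and the total mass $m$ of $\tilde G$ satisfies $|\sqrt m-1|\le\chi$. For $G_0=\tilde G/m$ we get $d_H(P_{\theta,G_0},P_1)\le2\chi$.

Finally, (S1.7) gives
$$\int\psi\,d\tilde G=\mathrm E\big[\psi(ZT)(1-Z)^{\theta'}(1-ZT)^{-\theta}\mathbf 1\{ZT\ge a\}\big]+O(\Delta).$$
We have $\mathrm E(1-T)\le C\varepsilon$, and $P(ZT<a)\le C\varepsilon$ by (S1.5). So the right side is $\mathrm E\psi(Z)+O(\Delta)$. Since $m=1+O(\Delta)$, the second claim follows. ∎

### Proof of Theorem 2

Put $\varepsilon=2cr_n(\theta)$ and $\theta'=\theta-\varepsilon$. It suffices to find priors on admissible $\beta^*$, one for $\theta$ and one for $\theta'$, under which the laws of the sample are within total variation distance $1-2\alpha$.

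If $s\log p\le\sqrt n$, then we are in case (D.2) and $r_n(\theta)\asymp n^{-1/2}$. Take a design with a constant column equal to $\log\mu_+$, and let all means equal $\mu_+$. The Kullback–Leibler divergence is at most $Cn\varepsilon^2\le Cc^2$, which suffices for small $c$.

Otherwise $M/\sqrt n\asymp\min(s\log p/n,1)$. Let $\delta=c_2M/\sqrt n\le1/2$ for a small constant $c_2$. Let $G_1$ have density $\delta$ on $[a,\bar b]$ and its remaining mass at $\bar b$. Here $\Delta=2cM/\sqrt n$, so Proposition 3 applies with $\pi_0=1/2$ when $2c\le c_1c_2$. It gives
$$\mathrm{TV}\big(P_{\theta,G_0}^{\otimes n},P_{\theta',G_1}^{\otimes n}\big)\le\sqrt n\,d_H(P_{\theta,G_0},P_{\theta',G_1})\le Cc.\tag{S1.8}$$

In case (D.1), every mean vector is produced by some $\beta^*$ with at most $n$ nonzero entries. We can therefore draw the $z_i$ independently from $G_0$ or $G_1$, and (S1.8) finishes the proof.

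In case (D.2), $p\to\infty$ because $\sqrt n<s\log p\le\sqrt p\log p$. We check the condition of Lemma 3. By Proposition 3,
$$v_j:=\int(\bar b-z)^2G_j(dz)\le C\delta,\qquad j=0,1.$$
For small $c_2$, Markov's inequality gives $G_j(z\ge\bar b^{3/2})\ge1/2$. Let $\vartheta$ be the dispersion parameter paired with $G_j$. Then, for $z\in[a,\bar b]$,
$$P_{\vartheta,G_j}(y)\ge C^{-1}w_y(\vartheta)\bar b^{3y/2},\qquad|f_{\vartheta,z}(y)-f_{\vartheta,\bar b}(y)|\le C(\bar b-z)(1+y)w_y(\vartheta)\bar b^{y}.$$
Hence
$$I_j\le Cv_j\sum_y(1+y)^2w_y(\vartheta)\bar b^{y/2}\le C\delta.$$
For small $c_2$, Lemma 3 gives a design and two priors whose sample laws are within $o(1)$ of those in (S1.8). ∎

### Proof of Theorem 3

(i) We repeat the proof of Theorem 1 with $b=1$, $\hat z_i=1$ and $M=\sqrt n$. Put
$$x(z)=\frac{1-a}{1+a}\cdot\frac{1+z}{1-z},\qquad g=\arccos x,\qquad\Psi_k=\cosh kg,\qquad R=e^{\pi/2}.$$
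The map $x$ sends the unit disc to the right half-plane and $[a,1)$ to $[1,\infty)$. The two boundary values of $\arccos$ on $[1,\infty)$ are imaginary and opposite. So $\Psi_k$ is analytic in the disc and $|\Psi_k|\le1$ on $[a,1)$. Since $g(0)=2\arctan\sqrt a$, Lemma 1(b) and (2.3) hold with $\omega=\frac4\pi\arctan\sqrt a$.

In the disc, $0\le\operatorname{Re}g\le\pi/2$. Hence $|\Psi_k|\le R^k$, $|\sinh kg|\le k|g|R^k$ and $|\sin g|\ge2|g|/\pi$. Also $\Psi_k'=-kx'\sinh(kg)/\sin g$ and $|(1-z)^2x'|\le2$. Therefore $h=(1-z)^2\Psi_k=\sum_yc_yz^y$ satisfies $|h|+|h'|\le Ck^2R^k$. By Parseval's identity, (S1.3) becomes
$$\mathrm EU_i^2\le C\sum_y(1+y)^2c_y^2\le Ck^4R^{2k}.$$
Take the least $k$ with $k^2R^k\ge\sqrt n$. Then (S1.4) holds, and $\Omega_k(\theta_1)\ge n^{\omega/2}(\log n)^{-C}$.

In (S1.1), the contribution of $\Psi^0$ is now at most $1$ in absolute value, and the bounds for $\Psi^1$ are unchanged. At most $n/4$ means exceed $4\bar\mu$, so $(1-z_i)^\theta\ge c$ for at least a third of each half of the sample. Thus (S1.2) holds with $K=1$ and no restriction to an event. Step 3 and the two-stage argument give (i).

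(ii) The substitution $v=(1+u)/(1-u)$ turns $du/\sqrt{Q(u)}$, for $b=1$, into $dv/\sqrt{(1+a)^2-(1-a)^2v^2}$. Hence $\omega(a,1)=\frac4\pi\arctan\sqrt a$. By continuity, we can fix $\mu_+$ so large that $\omega_\theta/2<\nu$.

Apply Proposition 3 with $M=\sqrt n$, $\varepsilon=n^{-\nu}$ and
$$G_1=(1-2\pi_1)\,\mathrm{Unif}[a,a+\pi_1]+\pi_1\,\mathrm{Unif}[a,\bar b]+\pi_1\delta_{\bar b}.$$
Here $\delta_{\bar b}$ is a point mass, and $\pi_1>0$ is fixed and so small that the expected mean under $G_1$ is at most $(\mu_-+\bar\mu)/2$. We have $\Delta\to0$. So the two product mixtures are within total variation distance $C\Delta\to0$, and the expected mean under $G_0$ is at most $(\mu_-+\bar\mu)/2+o(1)$. By Chebyshev's inequality, both priors satisfy (C.2′) with probability tending to one. ∎

### Proof of Theorem 4

(i) Suppose first that $s\log p/n\le\log\log n/\log n$. With the Poisson forecasts of Proposition 1, put
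$$S=\sum_i\{(Y_i-\hat\mu_i)^2-Y_i\}.$$
The $i$th term has conditional mean $(\hat\mu_i-\mu_i)^2+\mu_i^2/\theta$, where $1/\theta=0$ under $\mathrm H_0$. Its conditional variance is bounded. Under $\mathrm H_0$ we therefore have $\mathrm E|S|\le Cn\zeta_n$. Under $\mathrm H_1(\zeta)$ we have $S\ge n\mu_-^2\zeta-O_P(\sqrt n)$, uniformly. It suffices to reject when $S>n\mu_-^2\zeta/2$.

Otherwise, let $m$ be the least positive integer with $m!\ge n(2\mu_+)^m$, so that $m\sim\log n/\log\log n$. Reject when $\max_iY_i\ge m$. Under $\mathrm H_0$, $P(Y_i\ge m)\le\mu_+^m/m!$, so the level is at most $2^{-m}$.

Put $K=8e\mu_+/\mu_-$. For large $C_\alpha$, the alternative has $\theta\le m/K$. Then $(1-z_i)^\theta\ge e^{-\mu_+}$, $w_m(\theta)\ge\theta_-/m$ and $z_i\ge K\mu_-/(2m)$. The minimality of $m$ gives $n\ge cm^{-1}\{m/(2e\mu_+)\}^m$. Hence $\sum_iP(Y_i=m)\ge cm^{-2}2^m\to\infty$, and by independence the power tends to one.

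(ii) Put $\theta=1/(c_\alpha\zeta_n)$, $m=\lceil\log n/\log\log n\rceil$ and $\mu_0=(\mu_-+\mu_+)/2$. Then $m/\theta\le3c_\alpha$ for large $n$. The law $\mathrm{NB}(\mu_0,\theta)$ is a Poisson mixture over a gamma variable $\Lambda$ with shape $\theta$ and mean $\mu_0$.

Let $G$ be the $m$-point Gauss quadrature of $\Lambda$. It is a probability law with the same moments as $\Lambda$ up to order $2m-1$. Its atoms are $\mu_0/\theta$ times the eigenvalues of the symmetric tridiagonal matrix with diagonal $\theta+2j$, $0\le j<m$, and off-diagonal $\sqrt{j(\theta+j-1)}$, $1\le j<m$ (Golub and Welsch, 1969). By Gershgorin's theorem, they lie in $[\mu_-,\mu_+]$ when $c_\alpha$ is small.

Let $P_G$ be the Poisson mixture over $G$. For $y<2m$ and $\lambda\ge0$, the function $e^{-\lambda}\lambda^y/y!$ differs from a polynomial of degree less than $2m$ by at most $\lambda^{2m}/\{y!(2m-y)!\}$. The Poisson probability of $\{y\ge2m\}$ is at most $\lambda^{2m}/(2m)!$. The $2m$th moments of $G$ and $\Lambda$ are at most $C^m$, so
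$$\mathrm{TV}\big(P_G,\mathrm{NB}(\mu_0,\theta)\big)\le C^m/(2m)!=o(1/n).\tag{S1.9}$$
This settles case (D.1).

In case (D.2), suppose first that $\zeta_n\le2n^{-1/2}$. The law $G$ has mean $\mu_0$ and variance $\mu_0^2/\theta$. For independent $\lambda,\lambda'\sim G$,
$$\chi^2\big(P_G\|\mathrm{Poisson}(\mu_0)\big)=\mathrm E\,e^{(\lambda-\mu_0)(\lambda'-\mu_0)/\mu_0}-1\le C/\theta^2\le Cc_\alpha^2/n.$$
Together with (S1.9), this proves the claim for a design with a constant column $\log\mu_0$.

If $\zeta_n>2n^{-1/2}$, then $p\to\infty$ and $1/\theta\le2c_\alpha\min(s\log p/n,1)$. Apply Lemma 3 to the Poisson kernel with the law $G$, and to the NB kernel with a point mass at $\mu_0$. For the latter, $I_1=0$. For the former, $P_G(y)\ge e^{-\mu_+}\mu_-^y/y!$, and the Poisson mass at $y$ has Lipschitz constant at most $C(1+y)\mu_+^y/y!$ on $[\mu_-,\mu_+]$. So $I_0\le C/\theta$, and Lemma 3 and (S1.9) finish the proof. ∎

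## Appendix S2. Auxiliary lemmas

### Proof of Lemma 1

The only zeros of $Q$ in the open unit disc are $a$ and $b$. So $\sqrt Q$ has an analytic branch on the slit disc that is positive on $(-1,a)$. Put
$$g(z)=\lambda\int_z^a\frac{du}{\sqrt{Q(u)}},\qquad\lambda=\pi\Big/\int_a^b\frac{du}{\sqrt{|Q(u)|}}.$$
On the two sides of the slit, $\sqrt Q$ takes opposite imaginary values. A circuit of the slit therefore changes $g$ by $\pm2\pi i$, and $\Phi=e^g$ is single-valued. This gives (a), with $\varphi(u)=\lambda\int_a^u|Q|^{-1/2}$.

Define $\log R=g(-\rho)$, integrating along the real axis. Then $g(0)=\omega\log R$. The rest of (b) follows from $Q(t)\asymp a-t$ on $[0,a]$.

On $|z|=\rho$ we have $b/z=\bar z$, so $Q(z)=z^2|z-a|^2|z-1|^2$. The sign of the square root is fixed at $z=-\rho$, and we get
$$zg'(z)=\frac{\lambda}{|z-a|\,|z-1|}>0.$$
Thus $\log|\Phi|$ is constant on this circle and has a positive radial derivative there. Continuity and compactness give (c), with uniform constants. ∎

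**Lemma 2.** *Let $k\ge1$, and let $F(z)=\sum_{y\in\mathbb Z}F_y(z/\rho)^y$ be analytic on $\rho e^{-\eta}\le|z|\le\rho e^\eta$. Suppose that, for $0\le\tau\le\eta$,*
$$|F|\le Be^{Ck\tau}\ \text{ on }|z|=\rho e^\tau,\qquad|F|\le Be^{-ck\tau}\ \text{ on }|z|=\rho e^{-\tau}.$$
*Then $\sum_{y\ge0}|F_y|^2(1+y)^q\le C'B^2k^q$ for $|q|\le\theta_++1$.*

*Proof.* Parseval's identity gives
$$\sum_y|F_y|^2e^{2\tau y}\le B^2e^{2Ck\tau},\qquad\sum_y|F_y|^2e^{-2\tau y}\le B^2e^{-2ck\tau}.$$
Put $m=\theta_++1$ and $v_y=(1+y)/k$ for $y\ge0$. Then $v_y^q\le v_y^m+v_y^{-m}$, and
$$v_y^m\le C'e^{2\eta y/k},\qquad v_y^{-m}\le C'k^m\int_0^\eta\tau^{m-1}e^{-2\tau y}\,d\tau.$$
Apply the first Parseval bound with $\tau=\eta/k$, and integrate the second against $k^m\tau^{m-1}d\tau$. This gives $\sum_{y\ge0}|F_y|^2v_y^q\le C'B^2$. ∎

**Lemma 3.** *For $j=0,1$, let $K_j(\cdot\mid\mu)$ be a family of laws on the nonnegative integers, let $G_j$ be a law on $[\mu_-,\mu_+]$, and let $P_j$ be the resulting mixture. Suppose that $p\ge s^{2+\gamma}$ and*
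$$I_j:=\sum_y\frac{\operatorname{Var}_{\mu\sim G_j}K_j(y\mid\mu)}{P_j(y)}\le c_\gamma\min\Big(\frac{s\log p}n,1\Big),\qquad c_\gamma=\frac\gamma{4(2+\gamma)}.$$
*Then there are a design, bounded as in (D.2), and two priors on vectors $\beta^*$ satisfying (C.2) and (C.3), with the following property. Under prior $j$ and kernel $K_j$, the law of the sample is within total variation distance $o(1)$ of $P_j^{\otimes n}$, uniformly as $p\to\infty$.*

*Proof.* We may replace $s$ by $\min(s,n)$. Divide the rows into $s$ blocks of size at most $2n/s$. For each block and each $j$, reserve $N=\lfloor p/(2s)\rfloor$ columns, so that $N\ge p/(4s)$ for large $p$. These columns vanish outside the block. Inside it, their entries are independent copies of $\log\mu$ with $\mu\sim G_j$. Unused columns are zero.

Under prior $j$, choose one of these $N$ columns uniformly and independently in each block. Give the chosen columns the coefficient $1$ and all others the coefficient $0$. Then (C.2) and (C.3) hold.

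In a block of size $m$, the law of the responses is an average of $N$ independent random laws, each with expectation $P_j^{\otimes m}$. Its expected $\chi^2$-divergence from $P_j^{\otimes m}$ is therefore $\{(1+I_j)^m-1\}/N$. The blocks are independent, so the divergence $\chi_j^2$ for the whole sample satisfies
$$1+\mathrm E\chi_j^2\le\exp\big(se^{2nI_j/s}/N\big)\le\exp\big(4s^2p^{2c_\gamma-1}\big)\le\exp\big(4p^{-2c_\gamma}\big).$$
Some realization of the design thus has $\chi_0^2+\chi_1^2\le2\{\exp(4p^{-2c_\gamma})-1\}$, which tends to zero. ∎
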